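\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[T1]{fontenc}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\A}{\mathbf{A}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\title{On iterative scaling with a data-independent geometric rate in general log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

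\begin{abstract}
Generalized iterative scaling converges in log-linear models with or without the overall effect, but it can be arbitrarily slow when some of the fitted values are small. This paper shows that a bounded number of changes of parameterization removes the slowdown. The resulting procedure converges geometrically for every real design matrix and every data set, whether or not the MLE exists, and the exponent depends on the design matrix only. A variant with polynomial constants, a lower bound for scaling with a fixed matrix, and a procedure for probabilities without the overall effect are also given.
\end{abstract}

\section{Introduction}

A general log-linear model describes the cell parameters $\bd$ of a contingency table by
\begin{equation}\label{model}
\log\bd=\log\bx+\A'\boldsymbol\beta ,
\end{equation}
where $\A$ is a design matrix and $\bx$ is a known positive vector, usually $\one$. The model has the overall effect if $\one'$ belongs to the row span of $\A$. For such models, the maximum likelihood estimate (MLE) can be found by the generalized iterative scaling (GIS) of \citet{DR}. \citet{KR15} gave a scaling procedure for 0-1 matrices without the overall effect. The main theorem of \citet[Theorem 3.1]{KK} states that a version of GIS, called GIS($\gamma$), converges for every non-negative integer design matrix. It gives no rate.

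The known rates of the classical scaling procedures depend on the data. When the MLE exists, iterative proportional fitting converges geometrically \citep[see][]{ST}, but the ratio may be arbitrarily close to $1$. When it does not exist, the marginal error in a two-way table is of exact order $1/n$ after $n$ steps \citep{Qu,Wang}. Momentum improves the polynomial bounds \citep{CX}. For two-way tables, \citet{LSW} modified the scaling so that accuracy $\varepsilon$ is reached in a number of steps proportional to $\log(1/\varepsilon)$. For general designs, such a dependence on $\varepsilon$ is available from interior-point methods \citep{BLNW}, which solve a new linear system at every step.

The aim of this paper is to obtain this dependence, for all designs and uniformly in the data, from closed-form scaling steps. The only additional operation is a Gaussian pivot, which replaces the design matrix by an equivalent one. For a suitable threshold, the number of pivots in the entire infinite run is at most $J(I-J)$, where $\A$ is $J\times I$. To my knowledge, no scaling procedure with a data-independent geometric rate was known for general designs.

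Several ingredients are borrowed. The scaling step for a matrix with entries of both signs is a clipped form of the updates in \citet{CSS} and \citet{ST}. Bases of large weight serve as preconditioners in interior-point methods \citep{MOT}. Decomposition into elementary vectors is a standard tool of separable convex optimization \citep{Rock,KM}. Charging slow steps to finitely many events is similar in spirit to the analysis of \citet{VY}. The new parts are the exchange rule, the inequality in Lemma \ref{key}, and the resulting bounds on the numbers of steps and pivots.

Section \ref{back} collects the facts needed about the extended MLE and about equivalent design matrices. Section \ref{main} describes the procedure, proves the main theorem, and then treats polynomial bounds, fixed matrices, and models for probabilities. Two proofs are given in the Appendix.

\section{Background and notation}\label{back}

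The cells are numbered $1,\dots,I$, and functions of vectors act componentwise. Let $\A$ be a real $J\times I$ matrix of rank $J$, and let $\cL\subseteq\mathbb R^I$ be its row span. For any matrix, $\|\cdot\|_1$ denotes the largest absolute column sum. If the rows of $\mathbf D$ form a basis of $Ker(\A)$, the model (\ref{model}) for intensities is
$$\cG=\{\bd>\boldsymbol 0:\ \log(\bd/\bx)\in\cL\}=\{\bd>\boldsymbol 0:\ \mathbf D\log\bd=\mathbf D\log\bx\}.$$
The data are a vector $\bq\ge\boldsymbol 0$, and $\gamma>0$ is an adjustment factor. Under Poisson sampling, $\bq$ is the vector of counts and $\gamma=1$. Other values of $\gamma$ are needed under multinomial sampling.

The error will be measured by the divergence
$$\cD(\bz,\bd)=\sum_i d(z_i,\delta_i),\qquad d(z,\delta)=z\log(z/\delta)-z+\delta,\qquad d(0,\delta)=\delta .$$
For $z>0$ and $x=\sqrt{\delta/z}$, one has $d(z,\delta)=z(x^2-1-2\log x)$. Since $1-1/x\le\log x\le x-1$,
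\begin{equation}\label{hell}
d(z,\delta)\ge(\sqrt\delta-\sqrt z)^2,\qquad\text{and}\qquad d(z,\delta)\le5(\sqrt\delta-\sqrt z)^2\ \text{ if }\delta\ge z/4 .
\end{equation}
Both inequalities also hold for $z=0$.

The following construction of the extended MLE is standard \citep[cf.][]{FR,KR16}. Let $\bd^*$ minimize $\cD(\cdot,\bx)$ on the polyhedron $\{\bz\ge\boldsymbol 0:\A\bz=\gamma\A\bq\}$. Because $z\log z$ has slope $-\infty$ at zero, the support $F$ of $\bd^*$ is the union of the supports of all points of the polyhedron. By the Lagrange condition, $\log(\bd^*/\bx)$ agrees on $F$ with some $\bu\in\cL$. By linear programming duality, some $\bv\in\cL$ vanishes on $F$ and is positive elsewhere. Thus $\bx e^{\bu-s\bv}\to\bd^*$ as $s\to\infty$, and $\bd^*$ lies in the closure of $\cG$. As $\gamma\bq-\bd^*$ is orthogonal to $\cL$, the difference $\cD(\gamma\bq,\bd)-\cD(\bd^*,\bd)$ is constant on $\cG$. Letting $\bd\to\bd^*$ identifies the constant:
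\begin{equation}\label{pyth}
\cD(\gamma\bq,\bd)=\cD(\gamma\bq,\bd^*)+\cD(\bd^*,\bd),\qquad\bd\in\cG .
\end{equation}
Hence $\bd^*$ is the extended MLE for the data $\gamma\bq$, and $\cD(\bd^*,\bd)$ is the loss of log-likelihood at $\bd$. The ordinary MLE exists exactly when $\bd^*>\boldsymbol 0$.

The size of the problem is described by any number
$$\Gamma\ge\max\Big\{2,\ \sum_i\xi_i,\ \sum_i1/\xi_i,\ \sum_i\delta_i^*\Big\}.$$
Note that $\Gamma\ge I$. In the setting of \citet{KK}, $\bx=\one$ and $\A$ is a non-negative integer matrix without zero columns. There, one may take $\Gamma=\max\{2,I,\gamma\|\A\|_1\one'\bq\}$, which involves the data only through their total. By (\ref{hell}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{l1}
\|\bd-\bd^*\|_1\le\cD(\bd^*,\bd)+2\sqrt{\Gamma\,\cD(\bd^*,\bd)} .
\end{equation}

A non-zero vector of $\cL$ is called \emph{elementary} if its support is minimal with respect to inclusion. Up to scaling, there are finitely many of them. Let $\kappa\ge1$ be any upper bound for the ratios $|v_i/v_k|$ of non-zero components of an elementary vector. The least such bound is the circuit imbalance of $\cL$ \citep{ENV}. For an integer matrix, it does not exceed the largest absolute value of a $J\times J$ minor. The following theorem of \citet{Rock} will be used:
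\begin{quote}
Every $\bu$ in a subspace of dimension $J$ is a sum of at most $J$ elementary vectors $\bv$ of this subspace that \emph{conform} to $\bu$, meaning that $v_iu_i>0$ whenever $v_i\ne0$.
\end{quote}

A \emph{basis} is a set $B$ of $J$ cells whose columns form a non-singular matrix $\A_B$. Its \emph{tableau} $\T=\A_B^{-1}\A=(t_{ji})$ is another design matrix of the same model. The rows $T_j$ are indexed by $j\in B$ and are elementary, with $t_{jj}=1$. Therefore,
\begin{equation}\label{tab}
|t_{ji}|\le\kappa,\qquad\|\T\|_1\le J\kappa,\qquad \bu'=\sum_{j\in B}u_jT_j\quad\text{for all }\bu\in\cL .
\end{equation}
If $i\notin B$ and $t_{ji}\neq0$, replacing $j$ by $i$ gives another basis, whose tableau is obtained by one Gaussian pivot. This operation will be called an \emph{exchange}.

\begin{example}\label{ex1}
The matrix $\A$ below is taken from \citet{KK}. It has no overall effect, and $\kappa=3$. Its tableaux for the bases $\{2,3\}$ and $\{1,2\}$ are displayed next to it:
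$$\A=\begin{pmatrix}1&0&3&2\\1&3&0&2\end{pmatrix},\quad
\frac13\begin{pmatrix}1&3&0&2\\1&0&3&2\end{pmatrix},\quad
\begin{pmatrix}1&0&3&2\\0&1&-1&0\end{pmatrix}.$$
If cell 1 is much larger than cells 2 and 3, it dominates both statistics in $\A\bd$, which then say little about the ratio $\delta_2/\delta_3$. The last row of the second tableau compares these two cells directly. \qed
\end{example}

\section{Pivoted iterative scaling for the MLE computation}\label{main}

For a non-negative matrix with rows $A_j$, GIS($\gamma$) repeats the update
\begin{equation}\label{gis}
\delta_i\ \longleftarrow\ \delta_i\prod_j\Big(\frac{\gamma A_j\bq}{A_j\bd}\Big)^{a_{ji}/\|\A\|_1}.
\end{equation}
To extend it, let $\T$ be any matrix whose rows are non-zero vectors of $\cL$, and let $\bd\in\cG$. Put
$$P_j^{+}=\sum_i\max(t_{ji},0)\,\delta_i,\qquad P_j^{-}=\sum_i\max(-t_{ji},0)\,\delta_i,\qquad s_j=\gamma T_j\bq,$$
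$$\psi_j(y)=P_j^+(e^{y}-1)+P_j^-(e^{-y}-1)-s_jy .$$
Let $y_j$ minimize $\psi_j$ on $[-1,1]$. The \emph{scaling step} $\bd\mapsto\bd^+$ and its \emph{gain} $G$ are
\begin{equation}\label{step}
\delta_i^+=\delta_i\prod_j\big(e^{y_j}\big)^{t_{ji}/\|\T\|_1},\qquad G=-\sum_j\psi_j(y_j)\ge0 .
\end{equation}
In a tableau, $P_j^+>0$, and $e^{y_j}$ is the point of $[1/e,e]$ nearest to
$$\frac{s_j+\sqrt{s_j^2+4P_j^+P_j^-}}{2P_j^+}.$$
For a non-negative row, this fraction equals $\gamma T_j\bq/T_j\bd$. Thus, (\ref{step}) reduces to (\ref{gis}) with the ratios clipped to $[1/e,e]$.

Fix a threshold $K\ge0$. Given $\bd$ and a basis $B$, with tableau $\T$ and gain $G$, call a cell $i\notin B$ \emph{misplaced} if
\begin{equation}\label{mis}
\delta_i>4\delta_j+KG\quad\text{for some }j\in B\text{ with }t_{ji}\ne0 .
\end{equation}
The pivoted procedure, PGIS($\gamma$), starts from $\bd^{(0)}=\bx$ and an arbitrary basis. For $n=0,1,\dots$, it performs two steps at $\bd=\bd^{(n)}$.
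\begin{enumerate}
\item While there are misplaced cells, choose one, $i$, with the largest $\delta_i$. Exchange it with a cell $j$ satisfying (\ref{mis}), and recompute $\T$ and $G$.
\item Obtain $\bd^{(n+1)}$ by the scaling step (\ref{step}) with the current tableau.
\end{enumerate}
The first step terminates because each exchange increases $\sum_{j\in B}\delta_j$. An exchange and a scaling step each take $O(IJ)$ operations. Set
$$\Lambda=IJ^3\kappa^3,\qquad c=\frac1{5IJ\kappa\,(17\Lambda+K)},\qquad c_0=c\,(1+1/c)^{-I}.$$
These constants do not involve $\bq$, $\gamma$, or $\bx$.

\begin{theorem}\label{thm}
For every real matrix $\A$ of full row rank and all $\bq\ge\boldsymbol 0$, $\bx>\boldsymbol 0$, and $\gamma>0$, the sequence $\bd^{(n)}$ produced by PGIS($\gamma$) stays in $\cG$ and converges to $\bd^*$. With $\Delta_n=\cD(\bd^*,\bd^{(n)})$, the following hold:
\begin{enumerate}
\item[(i)] $\A\bd^*=\gamma\A\bq$;
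\item[(ii)] $\mathbf D\log\bd^*=\mathbf D\log\bx$ whenever the MLE exists;
\item[(iii)] $\Delta_n\le\Gamma^4e^{-c_0n}$ for all $n\ge0$;
\item[(iv)] $\Delta_{n+1}\le\Delta_n$ for all $n$, and $\Delta_{n+1}\le(1-c)\Delta_n$ for all but finitely many $n$;
\item[(v)] if $K\ge1600\Lambda$, at most $J(I-J)$ exchanges are made in the entire run.
\end{enumerate}
\end{theorem}

For $\bx=\one$, statements (i) and (ii) are the conclusions that \citet{KK} obtain for GIS($\gamma$). The proof rests on four lemmas. The first is the usual descent inequality of iterative scaling.

\begin{lemma}\label{descent}
For any matrix $\T$ allowed in (\ref{step}), $\bd^+\in\cG$, $\|\log(\bd^+/\bd)\|_\infty\le\max_j|y_j|\le1$, and
$$\cD(\bd^*,\bd^+)\le\cD(\bd^*,\bd)-G/\|\T\|_1 .$$
\end{lemma}

\begin{proof}
Let $\omega=1/\|\T\|_1$. The first two claims follow from $\log(\bd^+/\bd)=\omega\T'\boldsymbol y$. For each $i$, the weights $\omega|t_{ji}|$ sum to at most $1$. By the convexity of the exponential function,
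$$\delta_i^+-\delta_i\le\delta_i\sum_j\omega|t_{ji}|\big(e^{\operatorname{sign}(t_{ji})y_j}-1\big).$$
Since $T_j\bd^*=s_j$, summation over $i$ gives
$$\cD(\bd^*,\bd^+)-\cD(\bd^*,\bd)=\sum_i(\delta_i^+-\delta_i)-\omega\sum_js_jy_j\le\omega\sum_j\psi_j(y_j).\qedhere$$
\end{proof}

The gain will be compared with the largest cellwise Hellinger error,
$$h(\bd)=\max_i\big(\sqrt{\delta_i}-\sqrt{\delta_i^*}\big)^2 .$$
The next lemma supplies a bounded direction in $\cL$ that detects this error, however large the ratios $\delta_i/\delta_i^*$ or their reciprocals may be.

\begin{lemma}\label{dir}
For every $\bd\in\cG$, there is a $\bu\in\cL$ with $\|\bu\|_\infty\le1$ such that $X=(\bd-\bd^*)'\bu$ satisfies
$$X\ge\frac{h(\bd)}{J\kappa},\qquad X\ge\sum_i\delta_iu_i^2 .$$
\end{lemma}

\begin{proof}
It suffices to prove the statement with $\bd^*$ replaced by an arbitrary $\bz\in\cG$, both in $X$ and in $h$. One can then let $\bz\to\bd^*$ and take a convergent subsequence of the vectors $\bu$. If $\bz=\bd$, take $\bu=\boldsymbol 0$. Otherwise, put
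$$\boldsymbol\ell=\log(\bd/\bz)\in\cL,\qquad m_i=\max(\delta_i,z_i),\qquad r_i=\frac{|\delta_i-z_i|}{m_i}=1-e^{-|\ell_i|},$$
and let $k$ be a cell at which the maximum $h$ is attained. The conformal decomposition of $\boldsymbol\ell$ contains an elementary vector $\bv$ with $|v_k|\ge|\ell_k|/J$, and $|v_i|\le|\ell_i|$ for all $i$. Define
$$\bu=\frac{1-e^{-\|\bv\|_\infty}}{\|\bv\|_\infty}\,\bv .$$
The function $1-e^{-x}$ is increasing, concave, and zero at the origin. Therefore,
$$|u_i|\le1-e^{-|v_i|}\le r_i\le1,\qquad |u_k|\ge\frac{\|\bu\|_\infty}{\kappa}\ge\frac{1-e^{-|\ell_k|/J}}{\kappa}\ge\frac{r_k}{J\kappa}.$$
As $\bu$ conforms to $\bd-\bz$, one has $X=\sum_im_ir_i|u_i|$. This is at least $\sum_i\delta_iu_i^2$, and also at least $m_kr_k^2/(J\kappa)$. Finally, $m_kr_k^2=(\delta_k-z_k)^2/m_k\ge h$.
\end{proof}

\begin{lemma}\label{key}
Let $\T$ be a tableau and $\bd\in\cG$. Suppose that $M\ge0$ is such that $\delta_i\le4\delta_j+M$ whenever $t_{ji}\ne0$. Then
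$$h(\bd)\le16\Lambda G+2\sqrt{\Lambda GM}.$$
\end{lemma}

\begin{proof}
Take $\bu$ and $X$ from Lemma \ref{dir}. If $X=0$, then $h(\bd)=0$, so assume $X>0$. For $|y|\le1$, one has $e^y-1\le y+y^2$, and hence
$$\psi_j(y)\le y\,T_j(\bd-\bd^*)+y^2W_j,\qquad W_j=\sum_i|t_{ji}|\delta_i\le I\kappa(4\delta_j+M).$$
By (\ref{tab}) and Lemma \ref{dir},
$$\sum_{j\in B}u_jT_j(\bd-\bd^*)=X,\qquad \sum_{j\in B}W_ju_j^2\le I\kappa(4X+JM)=:Y .$$
Let $\alpha=X/(2Y)\le1/8$. Then $|\alpha u_j|\le1$, and the definition of $y_j$ gives
$$G\ge-\sum_{j\in B}\psi_j(-\alpha u_j)\ge\alpha X-\alpha^2Y=\frac{X^2}{4Y}.$$
Thus $X^2\le16I\kappa GX+4IJ\kappa GM$, which implies $X\le16I\kappa G+2\sqrt{IJ\kappa GM}$. It remains to multiply by $J\kappa$ and to use $h(\bd)\le J\kappa X$.
\end{proof}

The divergence $\Delta_n$ is much larger than $h(\bd^{(n)})$ only if some cell lies far below its limit. The last lemma limits how long this can last. Put
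$$R_n=\max\Big\{0,\ \max_{i\in F}\log\big(\delta_i^*/\delta_i^{(n)}\big)\Big\},$$
and call step $n$ \emph{regular} if $\Delta_n\le5I\,h(\bd^{(n)})$.

\begin{lemma}\label{charge}
At a regular step, $\Delta_{n+1}\le(1-c)\Delta_n$. Each of the other steps can be charged to a cell in such a way that, if $n_i$ is the first step charged to cell $i$, at most $R_{n_i}/c$ steps are ever charged to $i$.
\end{lemma}

\begin{proof}
Write $h_n=h(\bd^{(n)})$ and $Q=J\kappa(17\Lambda+K)$, so that $c=1/(5IQ)$. No cell is misplaced when the scaling step is taken. Lemma \ref{key} applies with $M=KG$ and gives $h_n\le(17\Lambda+K)G$. By Lemma \ref{descent} and (\ref{tab}),
\begin{equation}\label{gain}
\Delta_n-\Delta_{n+1}\ge h_n/Q .
\end{equation}
This proves the first claim.

Charge a step $n$ that is not regular to a cell $i$ with the largest term $d(\delta_i^*,\delta_i^{(n)})$. This term is at least $\Delta_n/I>5h_n$, so $\delta_i^{(n)}<\delta_i^*/4$ by (\ref{hell}). Consequently,
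$$h_n\ge\delta_i^*/4>0,\qquad\Delta_n\le I\,d(\delta_i^*,\delta_i^{(n)})\le I\delta_i^*R_n .$$
By (\ref{gain}), every step charged to $i$ lowers the divergence by at least $\delta_i^*/(4Q)$. The total decrease from step $n_i$ on is at most $\Delta_{n_i}\le I\delta_i^*R_{n_i}$. The number of these steps is therefore at most $4IQR_{n_i}\le R_{n_i}/c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Statements (i) and (ii) are properties of $\bd^*$ established in Section \ref{back}. Lemmas \ref{descent} and \ref{charge} show that $\bd^{(n)}\in\cG$ and prove (iv). Convergence follows from (iv) and (\ref{l1}).

(iii) Fix $n$, and let $m$ be the number of regular steps among $0,\dots,n-1$. Let $k\le I$ be the number of cells charged before step $n$. Denote their first charging times by $\tau_1<\dots<\tau_k$, and set $\tau_{k+1}=n$. By Lemma \ref{descent}, $R_\tau\le R_0+\tau$. Each step before $\tau_{l+1}$ is either regular or charged to one of the first $l$ cells. By Lemma \ref{charge},
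$$R_0+\tau_{l+1}\le R_0+m+\frac1c\sum_{r=1}^l(R_0+\tau_r),\qquad l=0,\dots,k.$$
Induction gives $R_0+\tau_{l+1}\le(R_0+m)(1+1/c)^l$. In particular, $m\ge n(1+1/c)^{-I}-R_0$, and
$$\Delta_n\le\Delta_0e^{-cm}\le\Delta_0e^{cR_0}e^{-c_0n}.$$
Finally, $R_0\le2\log\Gamma$, $c\le1/2$, and $\Delta_0\le\Gamma R_0+\Gamma\le\Gamma^3$.

(v) Suppose that cell $i$ is exchanged with $j\in B$ at the point $\bd$, and put $M=\delta_i$. By (\ref{mis}), $M>KG$ and $M>4\delta_j$. Every misplaced cell has size at most $M$, and every other cell satisfies the hypothesis of Lemma \ref{key} with $KG$ in place of $M$. The lemma therefore applies, and since $\Lambda G\le M/1600$,
$$h(\bd)\le\Big(\frac{16}{1600}+\frac2{40}\Big)M<\frac M{16}.$$
It follows that
$$\sqrt{\delta_j^*}\le\sqrt{\delta_j}+\sqrt{h(\bd)}<\tfrac34\sqrt M<\sqrt{\delta_i}-\sqrt{h(\bd)}\le\sqrt{\delta_i^*}.$$
Thus, every exchange replaces a cell of the basis by one with a strictly larger \emph{limiting} value. Rank the cells from $1$ to $I$ in increasing order of $\delta_i^*$, breaking ties arbitrarily. The sum of the ranks in $B$ increases at every exchange. Its largest and smallest possible values differ by $J(I-J)$.
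\end{proof}

The eventual contraction constant $c$ is the reciprocal of a polynomial in $I$, $\kappa$, and $K$. The constant $c_0$ is exponentially small in $I$, because the proof allows $R_n$ to grow linearly. If the desired accuracy is known, this growth can be prevented by giving each cell a mirror image with zero count. The device is the symmetric exponential penalty of \citet{CMTV}, combined with a bound on near-optimal parameters of the kind studied by \citet{SV}.

\begin{theorem}\label{poly}
Let $0<\varepsilon<1$ and $\eta=(\varepsilon/\Gamma)^{3J\kappa+1}$. Apply PGIS($\gamma$), with $K=3200\Lambda$, to the design matrix $(\A,-\A)$, the starting vector $(\bx,\eta\one)$, and the data $(\bq,\boldsymbol 0)$. There is an absolute constant $C$ such that, after any
$$n\ge C\,I^3J^5\kappa^5\log(\Gamma/\varepsilon)$$
scaling steps, the first $I$ components form a vector $\bd\in\cG$ with $\cD(\bd^*,\bd)\le4\varepsilon$. At most $J(2I-J)$ exchanges are made.
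\end{theorem}

\begin{proof}
The enlarged model consists of the vectors $(\bx e^{\bu},\eta e^{-\bu})$, $\bu\in\cL$. It has $2I$ cells and the same $J$ and $\kappa$. Theorem \ref{thm}(v) gives the bound on the exchanges, and the constant $\tilde c$ of this model satisfies $1/\tilde c=O(I^2J^4\kappa^4)$. By (\ref{pyth}), applied to both models, the divergence from the extended MLE of the enlarged model is $\Phi(\bu)-\inf\Phi$, where
$$\Phi(\bu)=\cD(\bd^*,\bx e^{\bu})+\eta\sum_ie^{-u_i}.$$
Put $\lambda=\log(\Gamma/\varepsilon)$.

The first claim is that $\inf\Phi\le3\varepsilon$. Choose $\bz\in\cG$ so close to $\bd^*$ that $\cD(\bd^*,\bz)\le\varepsilon$ and all $z_i<\Gamma^2$. The components of $\bu=\log(\bz/\bx)$ are then less than $3\lambda$. Decompose $\bu$ conformally into at most $J$ elementary vectors. If one of them has $\|\bv\|_\infty>3\kappa\lambda$, all its non-zero components exceed $3\lambda$ in absolute value, and so are negative. Shrink each such vector to norm $3\kappa\lambda$, and let $\bu^\circ\in\cL$ be the new sum. Then $\|\bu^\circ\|_\infty\le3J\kappa\lambda$ and $\bu^\circ\ge\bu$. Moreover, $u_i^\circ\le-3\lambda$ wherever $u_i^\circ\ne u_i$. Hence
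$$\Phi(\bu^\circ)\le\cD(\bd^*,\bz)+\Gamma e^{-3\lambda}+I\eta e^{3J\kappa\lambda}\le3\varepsilon .$$

Next, $\Phi(\boldsymbol 0)\le\Gamma^3+1\le\Gamma^4$. If $\Phi(\bu)\le\Gamma^4$, then $\eta e^{-u_i}\le\Gamma^4$. By (\ref{hell}), also $\xi_ie^{u_i}\le(\Gamma^2+\sqrt\Gamma)^2\le\Gamma^6$. Thus,
$$-(3J\kappa+5)\lambda\le u_i\le7\lambda\quad\text{for all }i.$$
This box contains the minimizer of $\Phi$ and all the iterates. In the enlarged model, therefore, $R_n\le15J\kappa\lambda$ for all $n$. By Lemma \ref{charge}, at most $30IJ\kappa\lambda/\tilde c$ steps are not regular. After $4\lambda/\tilde c$ or more regular steps, $\Phi-\inf\Phi\le\Gamma^4e^{-4\lambda}\le\varepsilon$. So $n\ge34IJ\kappa\lambda/\tilde c$ implies $\cD(\bd^*,\bd)\le\Phi\le4\varepsilon$.
\end{proof}

One may ask whether a well-chosen fixed design matrix could replace the exchanges. The next statement, proved in the Appendix, shows that such a matrix would have to list every elementary vector.

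\begin{proposition}\label{lower}
Let $\T$ be a fixed matrix whose rows are non-zero vectors of $\cL$, and suppose that some elementary vector is not proportional to any of its rows. Then there is a $c_1>0$ with the following property. For every $n\ge1$, there are $\bx$ and $\bq$, with components at most $1$ and with $\Gamma=O(n)$, for which $n$ steps (\ref{step}) with $\gamma=1$ leave
$$\cD(\bd^*,\bd^{(n)})\ge c_1/n .$$
Clipping does not occur in these steps, so for a non-negative $\T$ the bound applies to GIS($1$) started at $\bx$.
\end{proposition}

On the same inputs, Theorem \ref{thm}(iii) gives an error of $O(n^4e^{-c_0n})$. The proposition covers every non-negative design matrix of the model in Example \ref{ex1}, since the elementary vector $(0,1,-1,0)'$ has components of both signs.

\begin{example}
Consider quasi-independence in a two-way table, and regard the admissible cells as the edges of a connected bipartite graph on the rows and columns. The design matrix is totally unimodular, so $\kappa=1$. Bases are spanning trees, and the rows of a tableau are the signed indicators of the fundamental cuts. An exchange inserts a large cell into the tree in place of a small one. By Theorem \ref{poly}, the work is polynomial in $I$ and linear in $\log(\Gamma/\varepsilon)$ for every pattern of zeros. For a complete $r\times s$ table, a fixed matrix escaping Proposition \ref{lower} would need at least $(2^r-2)(2^s-2)/2$ rows, while a tableau has $r+s-1$. \qed
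\end{example}

It remains to treat models for probabilities, where $\gamma$ is unknown if the overall effect is absent. Assume now that $\A$ is non-negative without zero columns and that $\one'\bq=1$. Let $\nu$ be the ratio of the largest to the smallest column sum. Write $\bd^*(x)$ for the vector $\bd^*$ with $\gamma=e^x$, and put $S(x)=\one'\bd^*(x)$. The following lemma is proved in the Appendix.

\begin{lemma}\label{smooth}
The map $x\mapsto\bd^*(x)$ is smooth, and, with dots denoting derivatives in $x$,
$$e^x/\nu\le S\le\nu e^x,\qquad S/\nu\le\dot S\le S,\qquad|\ddot S|\le3J\kappa S,\qquad\|\dot\bd^*\|_1\le S .$$
\end{lemma}

Thus, $S(x^*)=1$ for a unique $x^*$, and $|x^*|\le\log\nu$. By (\ref{pyth}), $\hat\bp=\bd^*(x^*)$ maximizes the multinomial likelihood among the probability vectors in the closure of $\cG$, so it is the extended MLE.

As in \citet{KR15}, \citet{Forcina}, and \citet{KK}, core steps will be alternated with adjustments of $\gamma$. A \emph{core step} at $x$ with tolerance $\tau$ runs PGIS($e^x$) until Theorem \ref{thm}(iii) and (\ref{l1}) guarantee an $L_1$ error of at most $\tau$. Put $b=28J\kappa\nu^5$ and $w_d=2^{-2^d}/b$.

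To begin, perform core steps on a grid in $[-\log\nu,\log\nu]$, with both the mesh and the tolerance at most $\tau_0=w_0/(30\nu^5)$. Let $x_0$ be a grid point whose computed total is nearest to $1$. Given $x_d$, perform core steps at $x_d\pm w_d$ with tolerance $w_d^2$, and interpolate the two totals linearly. Let $x_{d+1}$ be a point of $[x_d-w_d,x_d+w_d]$ at which the interpolant is nearest to $1$. When $e\nu^2w_d\le\varepsilon/2$, finish with a core step at $x_d$ with tolerance $\varepsilon/2$.

\begin{theorem}\label{prob}
For every probability vector $\bq$ and every $0<\varepsilon<1/2$, this procedure returns a $\bd\in\cG$ with $\|\bd-\hat\bp\|_1\le\varepsilon$. The total number of scaling steps is at most $C\log(1/\varepsilon)$, where $C$ depends only on $\A$, $\bx$, and the chosen $\kappa$, $K$, and initial grid.
\end{theorem}

\begin{proof}
On the interval $|x|\le1+\log\nu$, Lemma \ref{smooth} gives
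$$S\le e\nu^2,\qquad 1/(e\nu^3)\le\dot S\le e\nu^2,\qquad|\ddot S|\le H:=3eJ\kappa\nu^2 .$$
We show by induction that $|x_d-x^*|\le w_d$. Since $w_d\le1/2$, this also keeps all core steps within the interval. Some grid point has $|S-1|\le e\nu^2\tau_0$. Hence $|S(x_0)-1|\le(e\nu^2+2)\tau_0$, and $|x_0-x^*|\le5e\nu^5\tau_0\le w_0$.

Suppose that $|x_d-x^*|\le w_d$. On $[x_d-w_d,x_d+w_d]$, the interpolant differs from $S$ by at most $(1+H/2)w_d^2$. This segment contains $x^*$, so $|S(x_{d+1})-1|\le(2+H)w_d^2$. Therefore,
$$|x_{d+1}-x^*|\le e\nu^3(2+H)w_d^2\le bw_d^2=w_{d+1}.$$
At termination, $\|\bd^*(x_d)-\hat\bp\|_1\le e\nu^2w_d\le\varepsilon/2$, which proves the error bound.

Because $S\le e\nu^2$, one value of $\Gamma$, independent of $\bq$, serves all core steps. The initial grid thus takes a bounded number of scaling steps, and stage $d$ takes $O(\log(1/w_d))=O(2^d)$. These numbers sum to $O(\log(1/\varepsilon))$, and the last core step has the same order.
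\end{proof}

\section{Conclusion}

The slowness of iterative scaling near the boundary of a log-linear model can be removed by changing the parameterization. With at most $J(I-J)$ pivots, scaling converges geometrically with an exponent determined by the design alone. Neither non-negativity of the design nor existence of the MLE is required. For non-negative designs, the same order in $\varepsilon$ holds for probabilities without the overall effect.

The results concern a modification of GIS($\gamma$), and Proposition \ref{lower} shows that some modification is necessary. The bounds assume exact arithmetic, their constants have not been optimized, and no numerical comparison is claimed. A tableau may be denser than $\A$, $\kappa$ may be exponentially large, and interior-point methods retain better worst-case dependence on the size of the design. It remains open whether the exponent in Theorem \ref{thm}(iii) can be made the reciprocal of a polynomial in $I$ and $\kappa$ without the mirror cells of Theorem \ref{poly}.

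\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{lower}]
Let $\bu$ be the omitted elementary vector, with $\|\bu\|_\infty=1$, and let $Z$ be the set of its zero components. A vector of $\cL$ that vanishes on $Z$ is proportional to $\bu$, so every row of $\T$ has a non-zero entry in $Z$. Let $a$ be the least absolute value of a non-zero entry of $\T$, and put
$$\omega=1/\|\T\|_1,\qquad\tau=\frac{a\omega}{32eIn}\le\frac1{4I}.$$
Take $\xi_i=1$ on $Z$, $\xi_i=\tau$ elsewhere, and $\bq=\bx e^{\bu}$. Then $\bd^*=\bq$, one may take $\Gamma=O(n)$, and $\cD(\bd^*,\bx)\le I\tau\le1/4$.

By Lemma \ref{descent} and (\ref{hell}), all iterates satisfy $\delta_i\ge1/4$ on $Z$. Hence $\psi_j''\ge(P_j^++P_j^-)/e\ge a/(4e)$ on $[-1,1]$. As $y_j$ minimizes $\psi_j$ there and $\psi_j(0)=0$, it follows that $-\psi_j(y_j)\ge ay_j^2/(8e)$. Summing the inequality of Lemma \ref{descent} and applying the Cauchy--Schwarz inequality, one obtains
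$$\sum_{k<n}\|\boldsymbol y^{(k)}\|_\infty\le\Big(n\,\frac{8eI\tau}{a\omega}\Big)^{1/2}=\frac12 .$$
So no step is clipped, and $\|\log(\bd^{(n)}/\bx)\|_\infty\le1/2$. At a cell with $|u_i|=1$, this gives $|\log(\delta_i^{(n)}/\delta_i^*)|\ge1/2$, while $\delta_i^*\ge\tau/e$. Therefore,
$$\cD(\bd^*,\bd^{(n)})\ge(e^{-1/2}-1/2)\,\tau/e ,$$
which is a positive constant times $1/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{smooth}]
The support $F$ does not depend on $x$. Restrict all vectors to $F$, let $\cL_F$ be the restriction of $\cL$, and write $\bd$ for $\bd^*(x)$. This vector is determined by the conditions $\log(\bd/\bx)\in\cL_F$ and $\bd'\bv=e^x\bq'\bv$ for all $\bv\in\cL_F$. The form $\sum_i\delta_iv_i^2$ is positive definite, so $\bd$ is smooth in $x$ by the implicit function theorem. The vector $\boldsymbol\sigma$ of column sums of $\A$ belongs to $\cL_F$, and taking $\bv=\boldsymbol\sigma$ gives $e^x/\nu\le S\le\nu e^x$.

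Let $\bu\in\cL_F$ be the derivative of $\log\bd$. Differentiation yields
\begin{equation}\label{proj}
\sum_i\delta_i(u_i-1)v_i=0\quad\text{for all }\bv\in\cL_F .
\end{equation}
Thus, $\bu$ is the orthogonal projection of $\one$ on $\cL_F$ with weights $\delta_i$. It follows that
$$S\ge\dot S=\sum_i\delta_iu_i=\sum_i\delta_iu_i^2\ge\frac{(\sum_i\delta_i\sigma_i)^2}{\sum_i\delta_i\sigma_i^2}\ge\frac S\nu ,$$
and $\|\dot\bd\|_1=\sum_i\delta_i|u_i|\le(S\dot S)^{1/2}\le S$. Differentiating (\ref{proj}) for a fixed $\bv$, and then taking $\bv=\bu$, gives $\sum_i\delta_iu_i\dot u_i=\sum_i\delta_i(u_i^2-u_i^3)$. Hence
$$\ddot S=\sum_i\delta_iu_i^3+2\sum_i\delta_iu_i\dot u_i=\sum_i\delta_iu_i^2(2-u_i).$$

It remains to show that $\|\bu\|_\infty\le J\kappa$. The bound $\kappa$ is valid for the elementary vectors of $\cL_F$ as well. Indeed, extend such a vector to an element of $\cL$ and decompose the extension conformally. Some summand has a non-zero restriction to $F$, and by the minimality of the support this restriction is proportional to the given vector.

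Now decompose $\bu$ conformally in $\cL_F$. For each summand $\bv$, (\ref{proj}) gives
$$\sum_i\delta_iv_i^2\le\sum_i\delta_iu_iv_i=\sum_i\delta_iv_i\le\sum_i\delta_i|v_i| .$$
Some non-zero component of $\bv$ therefore has absolute value at most $1$, and so $\|\bv\|_\infty\le\kappa$. There are at most $J$ summands, which proves the claim. Consequently, $|\ddot S|\le(2+J\kappa)\dot S\le3J\kappa S$.
\end{proof}

\end{document}
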